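# Backtracking gradient descent can lock onto resonant saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a generic constant step size almost never converges to a strict saddle point. Whether this holds for the standard Armijo backtracking rule has been asked since 2016, and existing guarantees concern modified rules. We show that the answer is negative. For every backtracking factor and every sufficient decrease constant below $1/2$, we construct an analytic definable function on $\mathbb R^4$ such that, for *every* initial step size, an open set of initializations converges to a strict saddle. Our analysis parallels the eigenvalue filtering principle of Bolte, Le and Pauwels: assume convergence, and deduce relations between the limiting Hessian and the hyperparameters. For backtracking, the relation turns out to be a resonance. We prove that it is almost surely necessary for convergence to a strict saddle whenever the sharp directions remain visible in the gradient, and always in dimension at most three. In our example, the line search itself steers the iterates to a saddle where it holds.

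## 1 Introduction

A *strict saddle* of a $C^2$ function $f:\mathbb R^m\to\mathbb R$ is a critical point whose Hessian has a negative eigenvalue. Avoidance of such points is a standard justification for using gradient methods on nonconvex problems. It is well understood for constant steps. When no good constant is known, however, one usually runs

$$X_{k+1}=X_k-a_k\nabla f(X_k),\qquad k=0,1,2,\dots,\tag{1}$$

where $a_k$ is the largest $a\in\{\alpha,\alpha\tau,\alpha\tau^2,\dots\}$ such that

$$f\big(X_k-a\nabla f(X_k)\big)\le f(X_k)-r\,a\,|\nabla f(X_k)|^2 .\tag{2}$$

This is Armijo's rule [1] in its textbook form [3, 11]. Its hyperparameters are the initial step $\alpha>0$, the factor $\tau\in(0,1)$ and the constant $r\in(0,1)$, normally taken below $1/2$.

Lee, Simchowitz, Jordan and Recht [8] asked whether backtracking avoids strict saddles from a random initialization. Special values of $\alpha$ must be excluded even for constant steps, so the natural conjecture is avoidance for almost every $\alpha$ and $X_0$. We disprove it.

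**Theorem 1.1 (Backtracking does not avoid strict saddles).** *Let $\tau\in(0,1)$ and $r\in(0,1/2)$. There is a polynomial $h$ of degree at most four on $\mathbb R^2\times\mathbb R$ such that $f(x,s,y)=e^s h(x,y)$ has the following property. For every $\alpha>0$, the method (1)–(2) converges to a strict saddle of $f$ from a nonempty open subset of $\mathbb R^4$.*

This example echoes an idea of Bolte, Le and Pauwels [2]. They take convergence as given and derive inequalities between the hyperparameters and the Hessian eigenvalues at the limit, a phenomenon they call *eigenvalue filtering*. Their theorem needs a $C^1$ update map, whereas (1)–(2) is discontinuous. In this setting, we obtain an analogous filter made of equalities.

To see the simplest one, consider a quadratic in the plane whose eigenvalues satisfy

$$\alpha(\lambda_1+\lambda_2)=1+1/\tau .\tag{3}$$

A step $\alpha$ and a step $\alpha\tau$, in either order, then multiply the gradient by a scalar. A tie in the test (2) can therefore recur every two iterations. For a nonquadratic function, these ties are decided by higher order terms, which can depend on an unstable coordinate. The order of the two steps acts in turn on that coordinate. The line search thus closes a feedback loop, and we show that this loop can be stabilizing.

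### 1.1 Related work

Table 1 summarizes the results closest to ours.

| Step size rule | Strict saddles | Reference |
|---|---|---|
| Small constant step | Avoided, for Lipschitz gradients | [8, 12] |
| Generic constant step | Avoided | [2, 9] |
| Schedule fixed in advance | Avoided, under conditions on the schedule | [10, 13] |
| Modified backtracking | Avoided | [9, 14] |
| Standard backtracking | Can attract an open set for every $\alpha$ | Theorem 3.1 |
| Standard backtracking, $m\le3$, countably many strict saddles | Avoided for generic $\alpha$ | Corollary 2.3 |

*Table 1: Avoidance of strict saddles from almost every initialization.*

The closest work is that of Muşat and Boumal [9]. They prove avoidance for $C^2$ functions and almost every $\alpha$, with a line search that starts from the previously accepted step. Steps are then eventually constant along convergent runs. Truong [14] treats variants that use local Lipschitz bounds on the gradient. Theorem 1.1 shows that some modification is necessary. To our knowledge, the question was open for the standard rule.

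Several ideas in the proofs come from elsewhere. Weighing expansion against the number of itineraries is classical for piecewise smooth maps, and Lemma 2.6 is in the spirit of Buzzi's zero entropy theorem [4]. Stabilization by quantized feedback was studied by Delchamps [5]. The change of variables in Step 6 of Appendix B is the usual one in sliding mode control [15].

## 2 Eigenvalue filtering for backtracking

Put $c=2(1-r)$, $\alpha_i=\alpha\tau^i$ and $G_a(X)=X-a\nabla f(X)$. A *word* is a finite sequence $w=(b_1,\dots,b_n)$ of steps taken among the $\alpha_i$. We write

$$P_w(\lambda)=\prod_{j=1}^n(1-b_j\lambda),\qquad G_w=G_{b_n}\circ\dots\circ G_{b_1}.$$

**Definition 2.1.** A symmetric matrix is *resonant* if one of the following holds:

- $\alpha_i\lambda\in\{1,c\}$ for some eigenvalue $\lambda$ and some $i$;
- $|P_w(\lambda)|=|P_w(\lambda')|$ for two distinct eigenvalues $\lambda,\lambda'\ge0$ and some nonempty word $w$.

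Consider a run with nonzero gradients converging to $\bar X$. An eigenvalue $\lambda$ of $\nabla^2f(\bar X)$, with eigenprojection $\Pi_\lambda$, is *hidden* if
$$\liminf_{k\to\infty} |\Pi_\lambda\nabla f(X_k)|\,/\,|\nabla f(X_k)|=0 .$$

Relation (3) is the resonance associated with $w=(\alpha,\alpha\tau)$.

**Theorem 2.2 (Backtracking eigenvalue filtering).** *Let $f$ be $C^2$ and $\tau,r\in(0,1)$. For all but countably many $\alpha$, and for almost every $X_0$, the following holds. If the run converges to a strict saddle $\bar X$, then its gradients never vanish, and $H=\nabla^2f(\bar X)$ is resonant or has a hidden eigenvalue larger than $2/\alpha$. Moreover, $H$ is resonant in each of these cases:*

1. *$H$ has at most one distinct eigenvalue larger than $c/\alpha$;*
2. *$H$ has at most two distinct nonnegative eigenvalues.*

**Corollary 2.3.** *Let $m\le3$, and let $f$ be $C^2$ with at most countably many strict saddles. For all but countably many $\alpha$, almost no initialization converges to a strict saddle.*

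### 2.1 Two known tools

The first tool is a center-stable manifold theorem which does not require invertibility.

**Theorem 2.4 ([2, Theorem 2.2], after [7]).** *Let $F$ be $C^1$ near a fixed point at which its Jacobian has spectral radius larger than $1$. There is a ball around this point such that the points whose forward orbit stays in the ball lie in a $C^1$ submanifold of positive codimension.*

The second will bound the number of ties.

**Theorem 2.5 ([6, Theorem 1.1]).** *Let $A_1,\dots,A_j\in\mathbb C^*$ and let $\mathcal G$ be a subgroup of $(\mathbb C^*)^j$ of finite rank $\varrho$. The equation $A_1Y_1+\dots+A_jY_j=1$ has at most $\exp((6j)^{3j}(\varrho+1))$ solutions $Y\in\mathcal G$ for which no nonempty subsum of the left side vanishes.*

### 2.2 The quadratic model

Fix a symmetric matrix $H$, and let $R(g)=g^\top Hg/|g|^2$. The step $\alpha_i$ is *allowed* at $g\ne0$ if $\alpha_iR(g)\le c$, and either $i=0$ or $\alpha_{i-1}R(g)\ge c$. At most two steps are allowed, and two only at a *tie*, where $\alpha_iR(g)=c$ for some $i$.

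A word $(b_1,\dots,b_n)$ is *allowed from $g$* if each $b_j$ is allowed at $P_{(b_1,\dots,b_{j-1})}(H)g$. Let $E_-$ and $E_+$ be the sums of the eigenspaces with negative and nonnegative eigenvalues, respectively.

**Lemma 2.6.** *If $H$ is not resonant, the number of words of length $n$ allowed from some nonzero $g\in E_+$ is bounded by a polynomial in $n$.*

### 2.3 Sketch of proof of Theorem 2.2

The complete proofs are in Appendix A. Late in a convergent run, every block of $n$ steps is an allowed word for the limiting Hessian. If no sharp eigenvalue is hidden, such a block expands $E_-$ exponentially in $n$, and expands $E_+$ by at most $O(\sqrt n)$. Without resonance there are only polynomially many blocks. Expansion then prevails over the number of choices, and the points trapped near the saddle form a null set. As in [2, 9], genericity of $\alpha$ makes this local statement global.

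## 3 Application: a saddle that attracts

Theorem 2.2 tells us to look for a counterexample at a resonance. A given saddle is resonant for only countably many $\alpha$. We therefore use a line of saddles along which the spectrum varies, and let the algorithm find the resonant one.

For $x\in\mathbb R^2$ and $s,y\in\mathbb R$, set

$$f(x,s,y)=e^sh(x,y),\qquad h(x,y)=\tfrac12x^\top(H+yB)x-\tfrac{\varepsilon}{2}y^2+W(x),\tag{4}$$

where $W$ is a quartic form and

$$H=\begin{pmatrix}1+1/\tau-\varepsilon&0\\0&\varepsilon\end{pmatrix},\qquad B=\begin{pmatrix}1&\beta\\ \beta&0\end{pmatrix}.$$

Every point $(0,s,0)$ is a strict saddle, with Hessian $e^s\operatorname{diag}(H,0,-\varepsilon)$.

**Theorem 3.1 (Precise form of Theorem 1.1).** *Let $\tau\in(0,1)$ and $r\in(0,1/2)$. There is $\beta\in\mathbb R$ such that, for every sufficiently small $\varepsilon>0$, one can choose $W$ with the following properties.*

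1. *For every $\alpha>0$, the method (1)–(2) converges to $(0,-\log\alpha,0)$ from a nonempty open set.*
2. *For the same $f$, every $(\tau',r')$ close enough to $(\tau,r)$, and every $\alpha>0$, the method converges to a strict saddle from a nonempty open set.*

*For another choice of $W$, the method applied to $h$ on $\mathbb R^3$ with $\alpha=1$ converges to the nondegenerate saddle $0$ from a nonempty open set.*

The proof is in Appendix B.

*Eigenvalue filtering.* The limit in item 1 is the unique point of the line whose positive eigenvalues satisfy (3). Throughout an open set of initializations, the hyperparameters determine the limiting spectrum exactly.

*Generic hyperparameters do not help.* By item 2, failure occurs on an open set of triples $(\alpha,\tau,r)$. In contrast, $f$ is definable in the real exponential field, so by [2] constant step gradient descent avoids its strict saddles for all but finitely many steps.

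*Global assumptions do not help.* When $\alpha$ ranges over a compact subinterval of $(0,\infty)$, the runs we construct and their trial points stay in a bounded set. Outside this set, $f$ can be modified so as to equal $|X|^2$ far away. The result is smooth and coercive, has a Lipschitz gradient, and is a counterexample on the whole interval.

## 4 Conclusion

Standard Armijo backtracking can converge to strict saddles with positive probability, whatever its initial step size. The cause is a resonance between Hessian eigenvalues and hyperparameters, which turns recurring ties in the line search into stabilizing feedback.

Three limitations remain. The counterexample does not cover $r\ge1/2$. We do not know whether hidden eigenvalues can be removed from Theorem 2.2 in general, which would extend Corollary 2.3 to every dimension. Finally, the open sets we construct are small, and we make no claim about how often the phenomenon occurs in applications.

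## References

[1] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* 16, 1966.

[2] J. Bolte, Q.-T. Le, E. Pauwels. Convergence of optimizers implies eigenvalue filtering at equilibrium. *TMLR*, 2026. arXiv:2510.09034.

[3] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[4] J. Buzzi. Piecewise isometries have zero topological entropy. *Ergodic Theory Dynam. Systems* 21, 2001.

[5] D. F. Delchamps. Stabilizing a linear system with quantized state feedback. *IEEE Trans. Automat. Control* 35, 1990.

[6] J.-H. Evertse, H. P. Schlickewei, W. M. Schmidt. Linear equations in variables which lie in a multiplicative group. *Ann. of Math.* 155, 2002.

[7] M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

[8] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

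[9] A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv preprint, 2025.

[10] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

[11] J. Nocedal, S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[12] I. Panageas, G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*, 2017.

[13] I. Panageas, G. Piliouras, X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. *NeurIPS*, 2019.

[14] T. T. Truong. Convergence to minima for the continuous version of backtracking gradient descent. arXiv preprint, 2019.

[15] V. I. Utkin. Variable structure systems with sliding modes. *IEEE Trans. Automat. Control* 22, 1977.

## Appendix A. Proofs for Section 2

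With $g=\nabla f(X)$, Taylor's formula shows that the test (2) at $X$ is equivalent to

$$2a\int_0^1(1-\theta)\,g^\top\nabla^2f(X-\theta ag)\,g\,d\theta\le c\,|g|^2 .\tag{5}$$

Given a symmetric matrix $H$, fix $N$ with $\alpha_N\|H\|<c$. Only the steps $\alpha_0,\dots,\alpha_N$ can be allowed.

**Proof of Lemma 2.6.** Let $\lambda_j$ be the distinct nonnegative eigenvalues, and put $\pi_j=|\Pi_{\lambda_j}g|^2$. After a prefix $w$, the sign of $\alpha_iR-c$ is that of

$$L_{i,w}(\pi)=\sum_j\pi_j\,(\alpha_i\lambda_j-c)\,P_w(\lambda_j)^2 .$$

This linear form depends on $w$ only through the number of occurrences of each step. Prefixes of length at most $n$ therefore give at most $S=(N+1)(n+1)^{N+1}$ forms in at most $m$ variables. Such forms have at most $(2S+1)^m$ sign vectors, and the sign vector of $g$ determines which words of length $n$ are allowed from $g$. It remains to bound the number of these words for a fixed $g$, uniformly in $g$ and $n$.

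Fix $g$ and an allowed word. By nonresonance, every term of $L_{i,w}(\pi)$ with $\pi_j>0$ is nonzero. At a tie, choose a minimal nonempty set $J$ of such terms with zero sum, so $|J|\ge2$. Divide by minus the term of index $j_0=\min J$. We obtain an equation as in Theorem 2.5, whose coefficients depend only on $g,i,J$, with the solution

$$Y=\big(P_w(\lambda_j)^2/P_w(\lambda_{j_0})^2\big)_{j\in J\setminus\{j_0\}} .$$

This solution has no vanishing subsum, and it lies in a fixed group with $N+1$ generators. Two different prefixes of our word give different $Y$, since otherwise the word between them would be a resonance.

Summing over $i$ and $J$, the number of ties along any allowed word is at most some $K=K(m,N)$. The words allowed from $g$ form a tree with at most $K$ binary branchings on each path. Hence there are at most $2^K$ of each length. ∎

**Proof of Theorem 2.2.**

*Step 1: generic step sizes.* Each point belongs to at most $m$ of the closed sets $\{\det(I-a\nabla^2f)=0\}$, $a>0$. So only countably many of them have positive measure. For any other $a$, the map $G_a$ is a local diffeomorphism off a closed null set, and preimages of null sets under $G_a$ are null.

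Discard the countably many $\alpha$ for which some $\alpha_i$ is exceptional. Then, for every null set $Z$, the initial points whose run meets $Z$ lie in the null set $\bigcup_wG_w^{-1}(Z)$.

*Step 2: eventually constant steps.* A strict saddle is a fixed point of each $G_{\alpha_i}$, with spectral radius larger than $1$. For each $i$, cover the strict saddles by countably many of the balls given by Theorem 2.4. With Step 1, this shows that the runs converging to a strict saddle with eventually constant steps start in a null set. These include the runs whose gradient vanishes at some time.

From now on, consider a run with gradients $g_k\neq0$ converging to a strict saddle $\bar X$, whose Hessian $H$ is not resonant. We have $g_{k+1}=(I-a_kH)g_k+o(|g_k|)$, and each $I-\alpha_iH$ is invertible. By (5), the test reads $a\,(R(g_k)+o(1))\le c$, so $a_k\ge\alpha_N$ for large $k$. This gives the following property.

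> **(L)** Fix $n$. Every subsequence of times has a further subsequence along which $g_k/|g_k|\to g$ and $(a_k,\dots,a_{k+n-1})$ is a fixed word $w$. This word is allowed from $g$, and $g_{k+n}/|g_k|\to P_w(H)g$.

*Step 3: limiting gradient directions lie in $E_+$.* Write $g^\pm$ for the components of $g$ in $E_\pm$, and $g^0$ for its component in $\ker H$. Let $\mathcal E(g)=g^\top H^\dagger g$, where $H^\dagger$ is the pseudoinverse. If $a$ is allowed at $g$, then

$$\mathcal E\big((I-aH)g\big)=\mathcal E(g)+2a|g^0|^2-a|g|^2\big(2-aR(g)\big)\le \mathcal E(g)+2\alpha|g^0|^2 .$$

The component $g^0$ is unchanged by the step. Hence there are $C>0$ and $\Lambda>1$ such that, for every unit $g$ and every word $w$ of length $n\ge1$ allowed from $g$, the vector $\tilde g=P_w(H)g$ satisfies

$$|\tilde g^+|\le C\big(\sqrt n+|\tilde g^-|\big),\qquad |\tilde g^-|\ge\Lambda^n|g^-| .\tag{6}$$

Here $\Lambda$ is the smallest eigenvalue of $I-\alpha_NH$ on $E_-$.

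Let $0<\delta<1/(2C+1)$, and choose $n$ with $\Lambda^n\delta\ge\max(3,\sqrt n)$. If $|g^-|\ge\delta$, then (6) gives $|\tilde g|\ge3$ and $|\tilde g^-|\ge|\tilde g|/(2C+1)$. By (L), for all large $k$,

$$|g_k^-|\ge\delta|g_k|\quad\Longrightarrow\quad |g_{k+n}^-|\ge\delta|g_{k+n}|\ \text{ and }\ |g_{k+n}|\ge2|g_k| .$$

Since $g_k\to0$, the premise fails for all large $k$. Thus $|g_k^-|/|g_k|\to0$.

*Step 4: runs without a hidden sharp eigenvalue.* Suppose there is $\delta>0$ with $|\Pi_\lambda g_k|\ge\delta|g_k|$ for all large $k$ and all eigenvalues $\lambda>2/\alpha$. Let $\mathcal W$ be the set of words of length $n$ allowed from some unit $g\in E_+$ with $|\Pi_\lambda g|\ge\delta$ for these eigenvalues. By (L) and Step 3, every sufficiently late block of $n$ steps belongs to $\mathcal W$.

For $w\in\mathcal W$, (6) gives $|P_w(\lambda)|\le C\sqrt n/\delta$ for the eigenvalues $\lambda>2/\alpha$. Also $|P_w|\le1$ on $[0,2/\alpha]$. By Lemma 2.6, we can fix $n$ such that $\ell=\Lambda^n-2$ satisfies

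$$\ell>\#\mathcal W,\qquad \|P_w(H)|_{E_+}\|\le\ell-2\quad\text{for all }w\in\mathcal W.$$

Choose an open ball $U\ni\bar X$, with rational center and radius, on which $\|\operatorname{Jac}G_w-P_w(H)\|\le1$ for all $w\in\mathcal W$. Let $Z(\mathcal W,U)$ be the Borel set of points whose run stays in $U$ and whose steps form a concatenation of words of $\mathcal W$. Our run enters this set. We claim that it is null.

Suppose two points of $U$ differ by $d$, with $|d^+|\le|d^-|$. Since $|d|\le2|d^-|$, their images under $G_w$ differ by a vector $\tilde d$ with

$$|\tilde d^+|\le\ell|d^-|\le|\tilde d^-| .$$

Now take a line parallel to a nonzero vector of $E_-$. The points of $Z(\mathcal W,U)$ on this line which share their first $j$ blocks form a set of diameter at most $\ell^{-j}\operatorname{diam}U$. So the line meets $Z(\mathcal W,U)$ in a set of length at most $(\#\mathcal W/\ell)^j\operatorname{diam}U$, which tends to $0$. Fubini's theorem proves the claim.

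There are only countably many pairs $(\mathcal W,U)$. The union of those sets $Z(\mathcal W,U)$ which are null is therefore null. By Step 1, the runs considered here start in a null set. This proves the first assertion.

*Step 5: cases 1 and 2.* Suppose that an eigenvalue $\lambda>2/\alpha$ is hidden. By Step 2, it suffices to show that the steps are eventually constant.

Let $E'$ be the sum of the other eigenspaces in $E_+$. It is nonzero by Step 3. In both cases, there is a step $a$ which is the only one allowed at every nonzero vector of $E'$. Moreover, $|1-a\lambda|$ is either larger than all the numbers $|1-a\lambda'|$ associated with $E'$, or smaller than all of them. In case 1, this holds because $a=\alpha$ and $|1-\alpha\lambda|>1\ge|1-\alpha\lambda'|$. In case 2, $E'$ is a single eigenspace, and it follows from nonresonance.

Put $\theta_k=|\Pi_\lambda g_k|/|g_k|$. There are then $\theta_*,\nu\in(0,1)$ with the following properties for large $k$. We always have $\theta_{k+1}\ge\nu\theta_k-o(1)$. If $\theta_k\le\theta_*$, then $a_k=a$ and, in the two respective situations,

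$$\theta_{k+1}\ge(1+\nu)\theta_k-o(1)\qquad\text{or}\qquad\theta_{k+1}\le(1-\nu)\theta_k+o(1).$$

In the first situation, the inequality $\theta_k\ge\nu\theta_*/2$ persists once it holds at a late time. As $\liminf\theta_k=0$, it fails at all late times. In the second, the inequality $\theta_k\le\theta_*$ holds at some late time and persists. In both situations, $a_k=a$ eventually. ∎

**Proof of Corollary 2.3.** In dimension at most three, case 2 applies at every strict saddle. Fix $\lambda\ne\lambda'$ and $w=(\alpha\tau^{i_1},\dots,\alpha\tau^{i_n})$. Then $P_w(\lambda)^2-P_w(\lambda')^2$ is a polynomial in $\alpha$, with linear coefficient $-2(\lambda-\lambda')\sum_j\tau^{i_j}\ne0$. Each of the countably many Hessians is therefore resonant for only countably many $\alpha$. ∎

## Appendix B. Proof of Theorem 3.1

Translating $s$ multiplies $f$ by a positive constant, and this has the same effect on (1)–(2) as multiplying $\alpha$ by that constant. It therefore suffices to treat $\alpha=1$ and prove convergence to the origin.

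Put $\Sigma=1+1/\tau>2$ and $Q_A(x)=\frac12x^\top Ax$. Note that $c\in(1,2)$. Set

$$p=(1-\varepsilon)(1-\tau\varepsilon),\qquad q=(1+\varepsilon)(1+\tau\varepsilon).$$

Since $(1-\lambda)(1-\tau\lambda)=1-\tau\lambda(\Sigma-\lambda)$, we have

$$(I-H)(I-\tau H)=pI .\tag{7}$$

Let $v=(v_1,v_2)$ be the unit vector with positive entries such that $v^\top Hv=c$. Define

$$v^\perp=(v_2,-v_1),\qquad u=H^{-1}v,\qquad \kappa=v^\perp\cdot Hv=(\Sigma-2\varepsilon)v_1v_2 .$$

As $\varepsilon\to0$, we have $v_1^2\to c/\Sigma\in(0,1)$, so $\kappa$ has a positive limit $\kappa^0$. Also $u_1$ stays bounded, and $u_2=v_2/\varepsilon$.

The map $(x,s,y)\mapsto(\nabla_xf,s,y)$ is an analytic diffeomorphism near $0$. We introduce coordinates $t>0$ and $\omega=(\phi,\sigma,z)$ through

$$\nabla_xf=tv+t^3\phi\,v^\perp,\qquad s=t^2\sigma,\qquad y=t^2z .$$

In Steps 1–3, $f$ is fixed, $t\to0$, and the estimates are uniform for $\omega$ in a compact set. We have

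$$x=tu+O(t^3),\qquad \partial_sf=t^2Q_H(u)+O(t^4),\qquad \partial_yf=t^2\gamma+O(t^4),$$

where $\gamma=Q_B(u)-\varepsilon z$.

### Step 1: the next two steps are $(1,\tau)$ or $(\tau,1)$

The gradient direction tends to $(v,0,0)$, and $R(v)=c$. By (5), the step $\tau$ passes the test. So the accepted step $a$ is $1$ or $\tau$, and the next gradient direction tends to that of $((I-aH)v,0,0)$.

At $\varepsilon=0$, we have $I-H=\operatorname{diag}(-1/\tau,1)$ and $I-\tau H=\operatorname{diag}(-\tau,1)$. Therefore

$$R\big((I-H)v\big)=\frac{c}{v_1^2+\tau^2v_2^2}=\frac{c}{\tau\,(\tau+(1-\tau)c)}\in\Big(c,\frac c\tau\Big),$$

$$R\big((I-\tau H)v\big)=\frac{c}{v_1^2+v_2^2/\tau^2}<c .$$

The bound $c/\tau$ uses $c>1$. These strict inequalities persist for small $\varepsilon$. Thus, for small $t$, the step $1$ is followed by $\tau$, and the step $\tau$ is followed by $1$.

Call the two steps $(a,b)$. Put $\chi=+1$ if $a=1$ and $\chi=-1$ if $a=\tau$. In both cases $ab=\tau$ and $a+b=1+\tau$.

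### Step 2: expansions

*The two-step maps.* Consider a point with $x=t\hat x+O(t^3)$, $s=t^2\hat\sigma+O(t^4)$ and $y=t^2\hat z+O(t^4)$. A step of length $a$ changes the leading coefficients by

$$(\hat x,\hat\sigma,\hat z)\mapsto\big((I-aH)\hat x,\ \hat\sigma-aQ_H(\hat x),\ (1+a\varepsilon)\hat z-aQ_B(\hat x)\big).$$

At such a point,

$$\nabla_xf=Hx+t^3V+O(t^5),\qquad V=(\hat\sigma H+\hat zB)\hat x+\nabla W(\hat x).$$

The new value of $\nabla_xf$ is therefore $(I-aH)\nabla_xf+t^3(V_{\rm new}-V)+O(t^5)$.

Along our two steps, $\hat x$ takes the values $u$, $u-av$ and $pu$. Let $V_0,V_1,V_2$ be the corresponding vectors $V$. By (7), the coordinates after two steps are

$$t'=pt+O(t^3),\qquad \omega'=F_\chi(\omega)+O(t^2),\tag{8}$$

where $F_\chi$ is the affine map

$$\begin{aligned}
\phi'&=p^{-2}\phi+p^{-3}\,v^\perp\cdot\big[V_2-V_0-bH(V_1-V_0)\big],\\
\sigma'&=p^{-2}\big[\sigma-(1+\tau)Q_H(u)+\tau v^\top Hu-a\tau Q_H(v)\big],\\
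z'&=p^{-2}\big[qz-(1+\tau+\tau\varepsilon)Q_B(u)+\tau v^\top Bu-a\tau Q_B(v)\big].
\end{aligned}\tag{9}$$

In the bracket of the first line, the coefficients of $\sigma$ and $z$ are, respectively,

$$(p-1)v+\tau H^2v,\qquad (pq-1)Bu-\tau\varepsilon HBu+\tau(1+a\varepsilon)HBv .\tag{10}$$

*The test that selects $\chi$.* With $g=\nabla f(X)$, we have $\chi=+1$ exactly when

$$T:=-\frac c2|g|^2+\int_0^1(1-\theta)\,g^\top\nabla^2f(X-\theta g)\,g\,d\theta\le0 .$$

At $X-\theta g$, the blocks of the Hessian are

$$\begin{aligned}
\nabla^2_{xx}f&=H+t^2\big[(\sigma-\theta Q_H(u))H+(z-\theta\gamma)B+\nabla^2W(u-\theta v)\big]+O(t^4),\\
\nabla^2_{xs}f&=tH(u-\theta v)+O(t^3),\qquad \nabla^2_{xy}f=tB(u-\theta v)+O(t^3),\\
\partial^2_{yy}f&=-\varepsilon+O(t^2),\qquad \partial^2_{ss}f=O(t^2),\qquad \partial^2_{sy}f=O(t^2).
\end{aligned}$$

The terms of order $t^2$ in $T$ cancel, because $v^\top Hv=c$. We obtain $T=t^4\big(\Psi(\omega)+O(t^2)\big)$, with

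$$\begin{aligned}
\Psi={}&\kappa\phi+Q_H(v)\sigma+Q_B(v)z+\big(v^\top Bu-Q_B(v)\big)\gamma-\tfrac{c+\varepsilon}{2}\gamma^2\\
&+\big[W(u-v)-W(u)+\nabla W(u)\cdot v\big]+C_0 ,
\end{aligned}\tag{11}$$

where $C_0$ depends on neither $\omega$ nor $W$.

### Step 3: a trapping criterion

Suppose that a compact set $\mathcal K\subset\mathbb R^3$ with nonempty interior satisfies

$$F_+\big(\mathcal K\cap\{\Psi\le0\}\big)\ \cup\ F_-\big(\mathcal K\cap\{\Psi\ge0\}\big)\ \subset\ \operatorname{int}\mathcal K .\tag{12}$$

By compactness, (12) survives uniformly small perturbations of $F_\pm$ and $\Psi$. By Steps 1 and 2, for small $t_0$, two iterations of the algorithm then map $\{0<t<t_0,\ \omega\in\mathcal K\}$ into itself, with $t'\le\frac{1+p}{2}t$.

This set has nonempty interior in $\mathbb R^4$, and every run starting in it converges to $0$. It remains to arrange (12). From now on, asymptotic notation refers to $\varepsilon\to0$ with $\beta$ fixed.

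### Step 4: centering

We only use forms $W$ such that

$$W(u)=W(u-v)=0,\qquad\nabla W(u)=0 .\tag{13}$$

Then $\Psi$ does not depend on $W$.

Let $(\sigma_*,z_*)$ be the fixed point of the last two lines of (9) when $a$ is replaced by $(1+\tau)/2$. Put $\zeta=(\sigma-\sigma_*,z-z_*)$. Then

$$\zeta'=D\zeta+\chi\mathbf k,\qquad D=p^{-2}\operatorname{diag}(1,q),\qquad \mathbf k=-\frac{\tau(1-\tau)}{2p^2}\big(Q_H(v),Q_B(v)\big).\tag{14}$$

Since $B_{22}=0$, both $Q_B(u)$ and $v^\top Bu$ are $O(1/\varepsilon)$. As $q-p^2$ is of order $\varepsilon$, it follows that $z_*=O(\varepsilon^{-2})$. Hence $\gamma=\gamma_*-\varepsilon\zeta_2$ with $\gamma_*=O(1/\varepsilon)$. Substituting in (11), we find a constant $\phi_*$, independent of $W$, such that

$$\Psi=\kappa(\phi-\phi_*)+O(1)\quad\text{uniformly for bounded }\zeta .\tag{15}$$

By (13) and homogeneity, $\nabla W(pu)=0$. The first line of (9) thus becomes

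$$\phi'-\phi_*=p^{-2}(\phi-\phi_*)+\mathbf l_\chi\cdot\zeta+d_\chi,\qquad d_\chi=d_\chi^0-bp^{-3}\,\nabla W(u-av)\cdot Hv^\perp,\tag{16}$$

where $\mathbf l_\chi$ and $d_\chi^0$ do not depend on $W$.

We compute the limit of $\mathbf l_\chi$ from (10). The first vector there has $v^\perp$-component $\tau\Sigma\kappa$. For the second, use $pq-1=O(\varepsilon^2)$ and $v-\varepsilon u=(v_1,0)+O(\varepsilon)$. That vector equals $\tau HB(v_1,0)+O(\varepsilon)=(\tau\Sigma v_1,0)+O(\varepsilon)$. Consequently

$$\mathbf l_\pm\to\mathbf l^0=\tau\kappa^0\,(\Sigma,1).$$

This limit has positive entries and does not depend on $\beta$.

### Step 5: the constants $d_+$ and $d_-$ can be prescribed

The vectors $u$ and $v$ are linearly independent. A quartic form $W$ is therefore specified by the polynomial $w(a)=W(u-av)$, which can be any polynomial of degree at most four. Take

$$w(a)=a^2(1-a)\big(w_1+w_2(1-a)\big).$$

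Then (13) holds, by Euler's identity and $w(0)=w'(0)=w(1)=0$.

The vector $Hv^\perp$ is orthogonal to $u$. So it is a nonzero multiple of $\delta u-v$, where $\delta=u\cdot v/|u|^2$ is positive and tends to $0$ with $\varepsilon$. By Euler's identity again,

$$\nabla W(u-av)\cdot(\delta u-v)=4\delta\,w(a)+(1-a\delta)\,w'(a).$$

At $a=1$, this equals $-(1-\delta)w_1$. At $a=\tau$, the coefficient of $w_2$ is

$$2\tau(1-\tau)\big[\,2\delta\tau(1-\tau)+(1-\tau\delta)(1-2\tau)\,\big].$$

This is nonzero for small $\delta>0$, including when $\tau=1/2$. Hence, for small $\varepsilon$, the affine map $(w_1,w_2)\mapsto(d_+,d_-)$ is onto $\mathbb R^2$.

### Step 6: construction of the trap

Let $\mathbf k^0$ be the limit of $\mathbf k$. Its first entry is $-\tau(1-\tau)c/4<0$. Its second entry can be given any value by choosing $\beta$, since $Q_B(v)=v_1^2/2+\beta v_1v_2$. Fix $\Gamma>0$ and then $\beta$ so that

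$$\Gamma\,\mathbf k^0_1\mathbf l^0_1=-9,\qquad \Gamma\,\mathbf k^0_2\mathbf l^0_2=16 .$$

The matrix $M=\operatorname{diag}(2,3)-\Gamma\,\mathbf k^0(\mathbf l^0)^\top$ has trace $5+9-16=-2$ and determinant $6+27-32=1$. Both of its eigenvalues equal $-1$. Choose an inner product on $\mathbb R^2$ such that $\langle\xi,M\xi\rangle_*\le-\frac12\|\xi\|_*^2$ for all $\xi$.

Put $\eta=(1+\tau)\varepsilon$, so that

$$p^{-2}=1+2\eta+O(\eta^2),\qquad D=I+\eta\operatorname{diag}(2,3)+O(\eta^2).$$

By Step 5, choose $W$ so that $d_\chi=\chi/(\Gamma\eta)$. Introduce the affine coordinates

$$\psi=\Gamma\eta\,(\phi-\phi_*),\qquad\xi=\zeta-\psi\,\mathbf k ,$$

and the compact set

$$\mathcal K=\{|\psi|\le2,\ \|\xi\|_*\le\rho\},\qquad\rho=1+4\|(M-2I)\mathbf k^0\|_* .$$

On $\mathcal K$, the vector $\zeta$ is bounded independently of $\varepsilon$. The terms $\chi\mathbf k$ cancel exactly in the update of $\xi$. Thus (14)–(16) give, uniformly on $\mathcal K$,

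$$\begin{aligned}
\Gamma\eta\,\Psi/\kappa&=\psi+O(\eta),\\
\psi'&=\psi+\chi+O(\eta),\\
\xi'&=(I+\eta M)\xi+\eta\,\psi\,(M-2I)\mathbf k^0+o(\eta).
\end{aligned}$$

Let $\varepsilon$ be small. If $\Psi\le0$, then $\psi\in[-2,\frac12]$ and we apply $F_+$. If $\Psi\ge0$, then $\psi\in[-\frac12,2]$ and we apply $F_-$. In both cases $|\psi'|\le\frac32+O(\eta)<2$. Moreover,

$$\|\xi'\|_*\le\Big(1-\frac\eta2\Big)\rho+2\eta\,\|(M-2I)\mathbf k^0\|_*+o(\eta)=\rho-\frac\eta2+o(\eta)<\rho .$$

This proves (12), and hence item 1.

### Step 7: the remaining assertions

For item 2, keep $f$ fixed and let $(\tau',r')$ be close to $(\tau,r)$. Multiply $f$ by $(1+1/\tau')/(1+1/\tau)$, which amounts to translating $s$. The result has the form (4), with $H,B,\varepsilon,W$ rescaled and $\operatorname{tr}H=1+1/\tau'$.

Define $v$ using $c'=2(1-r')$. The strict inequalities of Step 1 persist, and Step 2 holds for arbitrary symmetric $B$ and quartic $W$. The co
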